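\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lin}{\mathsf{L}}
\newcommand{\Mon}{\mathsf{M}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\CE}{\mathsf{CE}}
\newcommand{\AEnt}{\overline{\Gamma}{}^{*}}
\newcommand{\ti}{\mathrm{ti}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\an}{an}
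\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}

\title{Realizable Kullback-Leibler and Cross-Entropy Diagrams\\ of Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If two distributions are Markov random fields for the same graph, then the atoms of disconnected vertex sets vanish in their Kullback-Leibler and cross-entropy diagrams.
We prove a converse and study its counterpart for Bayesian networks.
Throughout, value spaces are finite but of unrestricted size, and divergences are finite.
For every undirected graph, monotonicity and the vanishing of these atoms describe the closed cone generated by either kind of diagram, and every strictly monotone solution is exactly a Kullback-Leibler diagram.
For every directed acyclic graph, the closed cone generated by the cross-entropy diagrams is cut out by d-separation, monotonicity, and finitely many inequalities of Finner type.

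Kullback-Leibler diagrams of Bayesian networks show a sharp transition.
If the two networks differ in one given mechanism, we determine the set of diagrams exactly: data processing is the only constraint.
If they may differ in two mechanisms, then on suitable three-layer graphs the diagrams encode all linear inequalities for Shannon entropy.
Combined with recent results on entropy inequalities, this yields a graph on $38$ vertices whose Kullback-Leibler cone is not semialgebraic, and a fixed graph on which the validity of linear Kullback-Leibler inequalities is undecidable.
For two-layer graphs and polytrees, the closed cone generated by all Kullback-Leibler diagrams is polyhedral.
\end{abstract}

\tableofcontents

\section{Introduction}

An information diagram represents the joint entropies of several random variables as a signed measure on the atoms of a Venn diagram~\cite{Hu,Yeung91}.
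The variables form a Markov random field precisely when this measure vanishes on the atoms of disconnected vertex sets~\cite{KY,YLY}.
Lang, Baudot, Quax and Forr\'e~\cite{LBQF} constructed such diagrams for all functions that obey a chain rule, and Lang, de Mulatier, Quax and Forr\'e~\cite{LMQF} extended the theory of Markov random fields to that setting.
In particular, if $P$ and $Q$ are Markov random fields for one graph, then the disconnected atoms vanish in the diagram of the divergences $D(P_A\|Q_A)$ of their marginals, and likewise for cross-entropy.
From this, the authors of~\cite{LMQF} derive a form of the second law of thermodynamics and the loss decomposition of diffusion models.
They ask for a corresponding theory of Bayesian networks, where their method is obstructed because conditioning on a collider destroys independences~\cite[Section 6.2]{LMQF}.

These results give necessary conditions on a diagram.
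In this work, we ask which diagrams actually occur.
In dual form, the question is which linear identities and inequalities hold between the marginal divergences of two models on a given graph, and whether reasoning with diagrams finds all of them.
When no graph is imposed, Ibinson, Linden and Winter~\cite{ILW} showed that monotonicity is the only constraint.
For Shannon entropy, by contrast, the basic inequalities are incomplete on all but a small family of graphs~\cite{KeChen}.

We work with finite value spaces of unrestricted size and assume that $P$ is absolutely continuous with respect to $Q$.
Our first result is that the theory of~\cite{LMQF} is complete for every undirected graph: each valid linear inequality for Kullback-Leibler divergence or cross-entropy follows from monotonicity and the vanishing of disconnected atoms.
Our second result determines all linear inequalities for cross-entropy on every directed acyclic graph.
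Here one further family is needed, which comes from Finner's generalization of H\"older's inequality~\cite{Finner}.

We then consider Kullback-Leibler divergence on Bayesian networks.
The second law in~\cite{LMQF} compares two Markov chains that differ only in their initial distribution.
We find all laws of this kind: for two networks on any directed acyclic graph that differ in one given mechanism, a diagram occurs if and only if it satisfies the data processing inequalities.
With two differing mechanisms, no description of this type is possible in general.
We construct three-layer graphs on which the Kullback-Leibler inequalities encode all linear entropy inequalities.
By a recent theorem of Chen~\cite{Chen}, their validity is then undecidable on one fixed graph, although the cross-entropy inequalities of that graph can be decided by linear programming.

\subsection*{Notation}

We write $[k]=\{1,\dots,k\}$ and $V=[n]$, and we often write $v$ for $\{v\}$.
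Each $v\in V$ has a finite value space $E_v$ and a coordinate variable $X_v$.
For $A\subseteq V$, the symbols $X_A$, $x_A$ and $P_A$ denote the joint variable, one of its values, and the marginal of a distribution $P$.
Logarithms are natural, $0\log 0=0$, and $0^0=1$.
For a vector $w$ indexed by vertices, we set $w(K)=\sum_{v\in K}w_v$.
Distances between set functions are taken in the maximum norm.

\section{Background and Outline}\label{sec:background}

Section~\ref{sec:profiles} introduces diagrams in the real-valued form that we need, and Section~\ref{sec:graphs} collects graph terminology.
In Section~\ref{sec:problem}, we formulate the realizability problem and recall earlier results.
The main theorems are stated in Section~\ref{sec:results}, and Section~\ref{sec:outline} describes their proofs.

\subsection{Profiles and Their Diagrams}\label{sec:profiles}

\begin{definition}[Profile, Diagram]
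A \emph{profile} is a function $f:2^V\to\R$ with $f(\emptyset)=0$.
It is \emph{monotone} if $f(A)\le f(B)$ for all $A\subsetneq B$, and \emph{strictly monotone} if all these inequalities are strict.
It is \emph{modular} if $f(A)=\sum_{v\in A}f(v)$ for all $A$.
We set
\[
f(A\mid C)\coloneqq f(A\cup C)-f(C),\qquad f(A;B\mid C)\coloneqq f(A\mid C)-f(A\mid B\cup C).
\]
There is one \emph{atom} $p_W$ for each nonempty $W\subseteq V$.
The \emph{diagram} of $f$ is the unique assignment of real numbers $\widetilde f(p_W)$ to the atoms such that
\[
f(A)=\sum_{W:\,W\cap A\ne\emptyset}\widetilde f(p_W)\qquad\text{for all }A\subseteq V.
\]
\end{definition}

By M\"obius inversion, profiles and diagrams are two coordinate systems on the same vector space.
The number $f(A;B\mid C)$ is the sum of $\widetilde f(p_W)$ over all $W$ that meet both $A$ and $B$ and avoid $C$.

\begin{definition}[Kullback-Leibler and Cross-Entropy Profiles]
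A \emph{pair} $(P,Q)$ consists of two distributions on a finite product $\prod_{v\in V}E_v$ such that $Q(x)=0$ implies $P(x)=0$.
Its \emph{Kullback-Leibler profile} and \emph{cross-entropy profile} are
\[
d_{P,Q}(A)\coloneqq \E_P\log\frac{P_A(X_A)}{Q_A(X_A)},\qquad c_{P,Q}(A)\coloneqq-\E_P\log Q_A(X_A).
\]
We drop the subscripts when the pair is clear.
The \emph{entropy profile} of $P$ is $h_P\coloneqq c_{P,P}$, so that $d=c-h_P$.
\end{definition}

The diagrams of $d$ and $c$ are the Kullback-Leibler and cross-entropy diagrams of~\cite{LBQF,LMQF}, evaluated at $(P,Q)$.

\begin{lemma}\label{lem:basic}
For every pair, $c$ and $d$ are monotone.
If $X_A$ and $X_B$ are independent given $X_C$ under $Q$, then
\[
c(A;B\mid C)=0\qquad\text{and}\qquad d(A;B\mid C)=-h_P(A;B\mid C)\le0 .
\]
\end{lemma}

\begin{proof}
Conditional probabilities are at most one and conditional divergences are nonnegative, which gives monotonicity.
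The independence says that $Q_{A\cup B\cup C}\,Q_C=Q_{A\cup C}\,Q_{B\cup C}$.
Taking logarithms and the expectation under $P$ gives the claim for $c$.
The claim for $d=c-h_P$ follows, since conditional mutual information is nonnegative.
\end{proof}

\subsection{Graph Terminology}\label{sec:graphs}

Let $\G$ be an undirected graph on $V$.
For disjoint sets $A,B,C$, we say that $C$ \emph{separates} $A$ from $B$ if every path from $A$ to $B$ meets $C$.
A distribution is \emph{Markov} for $\G$ if $X_A$ and $X_B$ are independent given $X_C$ in each such case.
This holds for every distribution that is a product of nonnegative vertex and edge factors~\cite[Section 3.2]{Lauritzen}.
An atom $p_W$ is \emph{connected} or \emph{disconnected} according to the subgraph induced on $W$.

Now let $\G$ be a directed acyclic graph (DAG) on $V$, labeled so that $u\to v$ implies $u<v$.
We write $\pa(v)$ for the parents of $v$ and $\fa(v)=\pa(v)\cup\{v\}$ for its \emph{family}.
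The set $\an(A)$ consists of $A$ and all its ancestors, and $A$ is \emph{ancestral} if $\an(A)=A$.
The \emph{moral graph} of an ancestral set joins two of its vertices if both lie in the family of some vertex of that set.
For disjoint $A,B,C$, the set $C$ \emph{d-separates} $A$ from $B$ if it separates them in the moral graph of $\an(A\cup B\cup C)$.
A distribution $Q$ is \emph{Markov} for $\G$, or a \emph{Bayesian network} on $\G$, if
\[
Q(x)=\prod_{v\in V}q_v(x_v\mid x_{\pa(v)})
\]
for some probability kernels $q_v$, called \emph{mechanisms}.
Every d-separation then gives a conditional independence~\cite[Section 3.2]{Lauritzen}.
A DAG has \emph{$k$ layers} if its directed paths have at most $k$ vertices.

The next notion is the c-component of Tian and Pearl~\cite{TP}, with the unobserved vertices retained.

\begin{definition}[District, Subdistrict]\label{def:district}
Let $\G$ be a DAG and $A\subseteq V$.
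The \emph{district graph} of $A$ has vertex set $\an(A)$ and an undirected edge for each arrow $u\to v$ in $\an(A)$ with $u\notin A$.
A \emph{district of $A$} is a component $K$ of this graph together with its partition into $K\cap A$ and $K\setminus A$.
The set of districts of $A$ is $\dis(A)$, and a \emph{district} is a district of some $A\subseteq V$.

For a district $\gamma$, we write $K_\gamma$ for its vertex set, $O_\gamma=K_\gamma\cap A$ for its observed part and $U_\gamma=K_\gamma\setminus A$ for its unobserved part.
Its \emph{boundary} $\partial\gamma$ consists of the vertices outside $K_\gamma$ that have a child in $K_\gamma$.
Its \emph{scope} is $\Sigma_\gamma=O_\gamma\cup\partial\gamma$.
A district $\beta$ is a \emph{subdistrict} of $\gamma$, written $\beta\le\gamma$, if
\[
U_\beta\subseteq U_\gamma,\qquad O_\beta\subseteq O_\gamma,\qquad \partial\beta\cap U_\gamma=\emptyset .
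\]
For a profile $f$, we set
\[
f[\gamma]\coloneqq\sum_{v\in O_\gamma}f\big(v\mid\Sigma_\gamma\cap[v-1]\big).
\]
\end{definition}

We will use the following immediate consequences.
If $\gamma\in\dis(A)$, then $\Sigma_\gamma\subseteq A$, and every child in $\an(A)$ of a vertex of $U_\gamma$ lies in $K_\gamma$.
If $v\in O_\gamma$ has no parent in $U_\gamma$, then $K_\gamma=O_\gamma=\{v\}$.
If $\beta\le\gamma$, then $\Sigma_\beta\subseteq\Sigma_\gamma$.

\subsection{The Realizability Problem and Earlier Results}\label{sec:problem}

\begin{definition}[Cones of a Graph]
Let $\G$ be an undirected graph or a DAG.
A \emph{Markov pair} is a pair in which both distributions are Markov for $\G$.
We denote by $\KL(\G)$ and $\CE(\G)$ the closed convex cones generated by the Kullback-Leibler and the cross-entropy profiles of all Markov pairs, over all finite value spaces.

Let $\Lin(\G)$ be the space of profiles with $f(A;B\mid C)=0$ whenever $C$ separates (for a DAG: d-separates) $A$ from $B$.
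Let $\Mon(\G)$ be the cone of monotone profiles in $\Lin(\G)$.

If $\G$ is a DAG and $J\subseteq V$, then a Markov pair \emph{differs only in $J$} if its mechanisms can be chosen with $p_v=q_v$ for all $v\notin J$.
The closed convex cone generated by the Kullback-Leibler profiles of these pairs is $\KL_J(\G)$.
\end{definition}

All linear inequalities in this paper are homogeneous, so describing these cones amounts to finding all valid linear inequalities.
Lemma~\ref{lem:basic} shows that
\begin{equation}\label{eq:outer}
\KL(\G)\subseteq\Mon(\G),\qquad \CE(\G)\subseteq\Mon(\G).
\end{equation}
For undirected graphs, the equalities in~\eqref{eq:outer} are those given by~\cite[Theorems 2.21 and 5.12]{LMQF}, as Lemma~\ref{lem:atoms} below makes explicit.
For complete graphs, Ibinson, Linden and Winter~\cite{ILW} proved $\KL(\G)=\Mon(\G)$ by realizing each extreme ray with a secret sharing scheme.
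Ke and Chen~\cite{KeChen} studied the analogous question for entropy.
They showed that the Shannon inequalities and Markov equalities describe a subset of the closed entropy region only if every component of $\G$ is a tree with at most three leaves, a cycle, or a triangle with disjoint paths attached at distinct vertices.

We need the following facts about entropy.
The closure $\AEnt_m$ of the set of entropy profiles on $[m]$ is a convex cone~\cite{ZY}.
The \emph{tight part} of a profile $h$ on $[m]$ is
\[
h^{\ti}(S)\coloneqq h(S)-\sum_{i\in S}\big(h([m])-h([m]\setminus i)\big).
\]
The map $h\mapsto h^{\ti}$ is a linear projection.
It annihilates modular profiles and has norm at most $2m+1$.
We write $\Gamma^{\ti}_m\coloneqq\{h\in\AEnt_m: h=h^{\ti}\}$, which is a closed convex cone.

\begin{theorem}[Known Results on Entropy]\label{thm:known}
\leavevmode
\begin{enumerate}
\item (Mat\'u\v{s} and Csirmaz~\cite{MC}; in dual form, Chan~\cite{Chan}.)
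If $h\in\AEnt_m$, then $h^{\ti}\in\Gamma^{\ti}_m$.
Hence $\AEnt_m$ is the sum of $\Gamma^{\ti}_m$ and the cone of nonnegative modular profiles.
\item The cone $\AEnt_4$ is not polyhedral (Mat\'u\v{s}~\cite{Matus}) and not semialgebraic (Takahashi; see the account by Csirmaz~\cite{Csirmaz}).
\item (Chen~\cite[Theorem 2]{Chen}.)
There is a fixed $m$ for which no algorithm decides whether a given linear form with integer coefficients is nonnegative on $\AEnt_m$.
\end{enumerate}
\end{theorem}

The references~\cite{Csirmaz,Chen} are recent preprints.
Parts 2 and 3 are used only in Corollary~\ref{cor:undecidable}.

\subsection{An Outline of the Main Results}\label{sec:results}

Our first theorem is the converse of the vanishing theorem of~\cite{LMQF}.

\begin{theorem}[Diagrams of Markov Random Fields]\label{thm:mrf}
Let $\G$ be an undirected graph.
\begin{enumerate}
\item We have $\KL(\G)=\CE(\G)=\Mon(\G)$.
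This cone consists of the monotone profiles whose diagrams vanish on all disconnected atoms.
\item Every strictly monotone $f\in\Mon(\G)$ equals $d_{P,Q}$ for some Markov pair $(P,Q)$.
\end{enumerate}
\end{theorem}

Strictness cannot be dropped from part 2, as Example~\ref{ex:notclosed} will show.

For a district $\gamma$ of a DAG, a \emph{packing of $\gamma$} is a family of numbers $\lambda_\beta\ge0$, indexed by the subdistricts $\beta\le\gamma$, such that $\sum_{\beta:\,v\in K_\beta}\lambda_\beta\le1$ for every vertex $v$.

\begin{theorem}[Cross-Entropy Diagrams of Bayesian Networks]\label{thm:ce}
Let $\G$ be a DAG.
A profile $f$ lies in $\CE(\G)$ if and only if $f\in\Mon(\G)$ and
\begin{equation}\label{eq:finner}
\sum_{\beta\le\gamma}\lambda_\beta\, f[\beta]\le f[\gamma]\qquad\text{for all districts $\gamma$ and all packings $\lambda$ of $\gamma$.}
\end{equation}
Moreover, $\CE(\G)\subseteq\KL(\G)$, and both cones span $\Lin(\G)$.
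\end{theorem}

The packings of $\gamma$ form a rational polytope, and only its vertices matter in~\eqref{eq:finner}.
So $\CE(\G)$ is an explicit rational polyhedral cone.
The last assertion says that every linear \emph{identity} for divergences or cross-entropies on a DAG follows from d-separation.
In Proposition~\ref{pro:twolayer}, we also show that $\KL(\G)=\CE(\G)$ for two-layer graphs and polytrees.

Next, fix a vertex $s$ of a DAG.
We write $A\preceq_s B$ if $s\notin\an(A)$, or if every path from $\fa(s)$ to $A$ in the moral graph of $\an(A)$ has a vertex in $B$.
Here, endpoints count as vertices of a path, and a path may consist of one vertex.

\begin{theorem}[One Differing Mechanism]\label{thm:one}
Let $\G$ be a DAG, $s$ a vertex and $f$ a profile.
The following are equivalent:
\begin{itemize}
\item $f=d_{P,Q}$ for a Markov pair that differs only in $\{s\}$;
\item $f(A)\le f(B)$ whenever $A\preceq_s B$.
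\end{itemize}
\end{theorem}

For $m\ge1$, let $\G_m$ be the following three-layer DAG with $m+2+2^{m+1}$ vertices.
It has parentless vertices $s,t,r_1,\dots,r_m$, and for each $S\subseteq[m]$ two further vertices $y_S,z_S$ with
\[
\pa(y_S)=\{s\}\cup\{r_i:i\in S\},\qquad \pa(z_S)=\{t,y_S\}\cup\{r_i:i\notin S\}.
\]
Let $\mathcal O$ be the set of all $y_S$ and $z_S$.
For a profile $f$ on $\G_m$, we define a number $\Delta(f)$ and two profiles $k_f$ and $Tf$ on $[m]$ by
\[
\Delta(f)\coloneqq\sum_{S\subseteq[m]}\big(f(\mathcal O)-f(\{y_S,z_S\})\big),\qquad
k_f(S)\coloneqq f(y_\emptyset)-f(y_S),\qquad Tf\coloneqq k_f^{\ti}.
\]
All three are linear in $f$ with integer coefficients, and $\Delta\ge0$ on monotone profiles.

\begin{theorem}[Two Differing Mechanisms]\label{thm:two}
Let $\mathcal K$ be either $\KL_{\{s,t\}}(\G_m)$ or $\KL(\G_m)$.
\begin{enumerate}
\item The map $T$ sends the face $\{f\in\mathcal K:\Delta(f)=0\}$ onto $\Gamma^{\ti}_m$.
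\item A linear form $\ell(h)=\sum_S a_Sh(S)$ is nonnegative on $\Gamma^{\ti}_m$ if and only if
\begin{equation}\label{eq:transfer}
\ell(Tf)+(4m+2)\Big(\sum_S|a_S|\Big)\,\Delta(f)\ge0\qquad\text{for all }f\in\mathcal K .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:undecidable}
For the graph $\G_4$, which has $38$ vertices, neither $\KL(\G_4)$ nor $\KL_{\{s,t\}}(\G_4)$ is semialgebraic.
For some fixed $m$, no algorithm decides whether an inequality $\sum_A b_A\,D(P_A\|Q_A)\ge0$ with given integer coefficients holds for all Markov pairs on $\G_m$.
The same is true for the Markov pairs that differ only in $\{s,t\}$.
\end{corollary}

\subsection{An Outline of the Coming Sections}\label{sec:outline}

The constructions in Sections~\ref{sec:mrf} and~\ref{sec:ce} use one idea.
If $P$ is a point mass at a configuration $0$, then $c(A)=d(A)=-\log Q(X_A=0)$.
If $Q$ is a Gibbs distribution, then up to a bounded error this is the least energy of a configuration that vanishes on $A$, measured from the ground state.
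We therefore need a local energy with prescribed constrained minima.
We obtain one by letting each nonzero vertex record the whole component or district that it belongs to.
In a Bayesian network, the mechanisms are normalized, so the energy of a district must be split into nonnegative contributions of its vertices.
By linear programming duality, a suitable splitting exists exactly when~\eqref{eq:finner} holds.

In Section~\ref{sec:one}, we prove Theorem~\ref{thm:one} by running a secret sharing scheme along the arrows of the graph.
In Section~\ref{sec:two}, we prove Theorem~\ref{thm:two}.
There, the condition $\Delta=0$ forces each $y_S$ to capture all of the divergence present at its parents, under a posterior distribution.
These parents are independent under $Q$, so their divergences are negative entropies up to a modular term.
Section~\ref{sec:discussion} discusses the results and open questions.

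\section{Realizing Diagrams of Markov Random Fields}\label{sec:mrf}

In this section, $\G$ is an undirected graph.
We first restate the Markov equalities as an additivity property, then give the construction, and finally prove Theorem~\ref{thm:mrf}.

\subsection{Additivity over Components}

For a profile $f$, set
\[
g(S)\coloneqq f(V)-f(V\setminus S)=\sum_{\emptyset\ne W\subseteq S}\widetilde f(p_W).
\]
The following lemma is the linear-algebraic form of the characterizations in~\cite{YLY,LMQF}.

\begin{lemma}\label{lem:atoms}
A profile $f$ lies in $\Lin(\G)$ if and only if $\widetilde f$ vanishes on all disconnected atoms.
In that case, $g(S)$ is the sum of $g(W)$ over the components $W$ of the subgraph induced on $S$.
\end{lemma}

\begin{proof}
If $C$ separates $A$ from $B$, then every set that meets $A$ and $B$ and avoids $C$ is disconnected.
This gives one direction.
Conversely, let $f\in\Lin(\G)$, and let $S$ be the disjoint union of nonempty sets $S_1,S_2$ with no edge between them.
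Then $0=f(S_1;S_2\mid V\setminus S)$ is the sum of $\widetilde f(p_W)$ over the sets $W\subseteq S$ that meet both parts.
All of these are disconnected, so induction on $|S|$ gives $\widetilde f(p_S)=0$.
The last claim holds because each connected subset of $S$ lies in exactly one component.
\end{proof}

\subsection{The Construction}

The distribution $Q$ below is a polymer model in the sense of statistical mechanics~\cite{GK}, encoded by nearest-neighbor constraints.

\begin{proposition}\label{pro:polymer}
For every $f\in\Mon(\G)$, there is a Markov pair in which $P$ is a point mass, $Q$ is a product of vertex and edge factors, and
\[
c_{P,Q}(A)=d_{P,Q}(A),\qquad |d_{P,Q}(A)-f(A)|\le n\log2\qquad\text{for all }A\subseteq V.
\]
\end{proposition}

\begin{proof}
Let $E_v$ consist of a symbol $0$ and all connected vertex sets that contain $v$.
For $S\subseteq V$, define a configuration $x^S$ as follows: $x^S_v=0$ for $v\notin S$, and otherwise $x^S_v$ is the component of $v$ in the subgraph induced on $S$.
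Call a configuration $x$ \emph{admissible} if each edge $\{u,v\}$ satisfies one of the conditions
\[
x_u=x_v;\qquad x_u=0\ne x_v\text{ and }u\notin x_v;\qquad x_v=0\ne x_u\text{ and }v\notin x_u .
\]
Each $x^S$ is admissible.
Conversely, let $x$ be admissible, let $S=\{v:x_v\ne0\}$, and let $W=x_v$ for some $v\in S$.
If $x_u=W$, then each neighbor of $u$ in $W$ must also have the value $W$.
Since $W$ is connected, $x$ equals $W$ on all of $W$.
A neighbor of $W$ outside $W$ cannot have the value $W$, so it has the value $0$.
Hence $W$ is a component of $S$, and $x=x^S$.

Give each edge the indicator function of its condition as a factor.
Give the vertex $v$ the factor $\exp(g(x_v)/|x_v|)$ if $x_v\ne0$, and $1$ otherwise.
By Lemma~\ref{lem:atoms}, the normalized product $Q$ of these factors gives $x^S$ a probability proportional to $e^{g(S)}$.
Let $P$ be the point mass at $x^\emptyset$.
Then
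\[
c(A)=d(A)=-\log Q(X_A=0)=\log\sum_{S\subseteq V}e^{g(S)}-\log\sum_{S\subseteq V\setminus A}e^{g(S)} .
\]
Since $f$ is monotone, so is $g$.
The two logarithms on the right therefore exceed $g(V)$ and $g(V\setminus A)$ by amounts in $[0,n\log2]$.
Finally, $g(V)-g(V\setminus A)=f(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mrf}]
Let $f\in\Mon(\G)$.
Apply Proposition~\ref{pro:polymer} to $\tau f$, divide by $\tau$, and let $\tau\to\infty$.
This shows that $f$ lies in $\KL(\G)$ and $\CE(\G)$.
Part 1 now follows from~\eqref{eq:outer} and Lemma~\ref{lem:atoms}.

For part 2, we show that the set $\mathcal D$ of Kullback-Leibler profiles of Markov pairs is itself a convex cone.
It is closed under addition, because the independent product of two Markov pairs is a Markov pair with product value spaces.
It remains to multiply a profile $d_{P,Q}$ by $\alpha\in[0,1]$.

Suppose first that $\G$ is connected.
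Add a new symbol $*$ to each value space, let $\delta_*$ be the point mass at $(*,\dots,*)$, and consider
\[
\alpha P+(1-\alpha)\delta_*,\qquad \alpha Q+(1-\alpha)\delta_* .
\]
This pair has the profile $\alpha\, d_{P,Q}$.
A set $C$ that separates two nonempty sets is nonempty, so $X_C$ reveals which summand was drawn.
Both mixtures are thus Markov.
For general $\G$, a Markov distribution is the same as a product of Markov distributions on the components, and we apply this construction to each component independently.

So $\mathcal D$ is convex, and its closure is $\Mon(\G)$ by part 1.
A convex set contains the relative interior of its closure~\cite[Theorem 6.3]{Rockafellar}.
Every strictly monotone $f\in\Mon(\G)$ is an interior point of $\Mon(\G)$ within $\Lin(\G)$, and so it lies in $\mathcal D$.
\end{proof}

\subsection{Consequences and the Boundary of the Cone}

\begin{corollary}\label{cor:complete}
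Let $\G$ be an undirected graph.
\begin{enumerate}
\item A linear form is nonnegative on the Kullback-Leibler profiles of all Markov pairs if and only if it is a nonnegative combination of the forms $f\mapsto f(v\mid A)$ plus a linear combination of the forms $f\mapsto\widetilde f(p_W)$ with $W$ disconnected.
The same holds for cross-entropy.
\item Any real values on the connected atoms $p_W$ with $|W|\ge2$ occur together in the Kullback-Leibler diagram of some Markov pair.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is Farkas' lemma applied to Theorem~\ref{thm:mrf}.
For part 2, assign zero to the disconnected atoms.
To each atom $p_{\{v\}}$, assign a number larger than the sum of the absolute values of the prescribed numbers.
The resulting profile is strictly monotone.
\end{proof}

Part 2 applies in particular to Markov chains, whose entropy diagrams have no negative atoms~\cite{KY}.

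\begin{remark}
Part 1 of Theorem~\ref{thm:mrf} remains true if only strictly positive distributions are allowed.
In Proposition~\ref{pro:polymer}, first replace the zeros of the edge factors by a small positive number, and then replace $P$ by a nearby positive product distribution.
Since $Q(x^\emptyset)>0$, both steps change the profiles by arbitrarily little.
\end{remark}

\begin{example}[The Set of Diagrams Need Not Be Closed]\label{ex:notclosed}
Let $\G$ be the path $1-2-3$.
Set $f(2)=0$ and $f(V)=2$, and let $f=1$ on the other nonempty sets.
Then $f\in\Mon(\G)$.
Suppose that $f=d_{P,Q}$ for a Markov pair, and write $L_i=P_i/Q_i$.
From $d(2)=d(2\mid1)=d(2\mid3)=0$, we get
\[
P_2=Q_2,\qquad P_{\{1,2\}}=L_1Q_{\{1,2\}},\qquad P_{\{2,3\}}=L_3Q_{\{2,3\}}.
\]
The Markov property then gives $P=L_1L_3\,Q$.
Summing over $x_2$ shows that $d(\{1,3\})=d(1)+d(3)=2$, a contradiction.
Thus there are conditional identities that hold for all Markov pairs and fail for limits of their profiles.
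For entropy, this phenomenon was studied by Kaced and Romashchenko~\cite{KR}.
\end{example}

\section{Cross-Entropy Diagrams of Bayesian Networks}\label{sec:ce}

From now on, $\G$ is a DAG.
In Section~\ref{sec:decomposition}, we decompose profiles over districts.
Sections~\ref{sec:necessity} and~\ref{sec:sufficiency} prove the two directions of Theorem~\ref{thm:ce}.
Section~\ref{sec:twolayer} treats a class of graphs for which the same description holds for Kullback-Leibler divergence.

\subsection{Decomposition over Districts}\label{sec:decomposition}

\begin{lemma}\label{lem:districts}
Let $f\in\Lin(\G)$ and $A\subseteq V$.
Then $f[\gamma]=\sum_{v\in O_\gamma}f(v\mid A\cap[v-1])$ for each $\gamma\in\dis(A)$.
Consequently,
\[
f(A)=\sum_{\gamma\in\dis(A)}f[\gamma].
\]
\end{lemma}

\begin{proof}
Let $v\in O_\gamma$.
It suffices to show that $\Sigma_\gamma\cap[v-1]$ d-separates $v$ from the rest of $A\cap[v-1]$.
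Take a path from $v$ to $A\cap[v-1]$ in the moral graph of $\an(A\cap[v])$, and stop it at its first vertex $w$ in $A\cap[v-1]$.
All its vertices lie in $[v]$, so its inner vertices lie outside $A$.

Let $u,u'$ be consecutive vertices of the path, with $u\in\{v\}\cup U_\gamma$.
Both lie in $\fa(z)$ for some $z\in\an(A\cap[v])$.
If $u=v$, then $z=v$, because $z\le v$.
If $u\in U_\gamma$, then $z$ is $u$ or a child of $u$.
In both cases $z\in K_\gamma$, and so $u'\in K_\gamma\cup\partial\gamma=U_\gamma\cup\Sigma_\gamma$.
By induction along the path, the inner vertices lie in $U_\gamma$ and $w$ lies in $\Sigma_\gamma$.
This proves the separation.
The second formula follows because the terms $f(v\mid A\cap[v-1])$, $v\in A$, telescope to $f(A)$.
\end{proof}

For a Bayesian network $Q$ with mechanisms $q_v$ and a district $\gamma$, define the following function of $x_{\Sigma_\gamma}$:
\[
Q[\gamma]\coloneqq\sum_{x_{U_\gamma}}\ \prod_{v\in K_\gamma}q_v(x_v\mid x_{\pa(v)}).
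\]
The next lemma rests on the factorization of Tian and Pearl~\cite{TP}, whose short proof we include.

\begin{lemma}\label{lem:factor}
For every Markov pair and every district $\gamma$, we have
\[
c[\gamma]=-\E_P\log Q[\gamma],\qquad d[\gamma]=\E_P\log\frac{P[\gamma]}{Q[\gamma]} .
\]
\end{lemma}

\begin{proof}
Fix $A$ and $x_A$ with $Q(x_A)>0$.
For $\gamma\in\dis(A)$ and $0\le j\le n$, let $Z_\gamma(j)$ be defined like $Q[\gamma]$, with $U_\gamma$ and $K_\gamma$ replaced by their intersections with $[j]$.
The set $\an(A)\cap[j]$ is ancestral, and each of its unobserved variables occurs in the factors of only one district.
Hence
\[
Q(x_{A\cap[j]})=\prod_{\gamma\in\dis(A)}Z_\gamma(j).
\]
We have $Z_\gamma(j)=Z_\gamma(j-1)$ unless $j\in O_\gamma$; for $j\in U_\gamma$, this follows by summing over $x_j$.
For $j\in O_\gamma$, we therefore get $Q(x_j\mid x_{A\cap[j-1]})=Z_\gamma(j)/Z_\gamma(j-1)$.
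The product of these ratios over $j\in O_\gamma$ is $Z_\gamma(n)=Q[\gamma]$.
The same argument applies to $P$, and Lemma~\ref{lem:districts} gives both formulas.
\end{proof}

\subsection{Necessity of the Packing Inequalities}\label{sec:necessity}

We use Finner's inequality~\cite{Finner} in the following form.
Let $\varepsilon_v$, $v\in V$, be independent random variables.
Let $g_\beta\ge0$ be finitely many functions, where $g_\beta$ depends only on $(\varepsilon_v)_{v\in K_\beta}$.
If $\lambda_\beta\ge0$ and $\sum_{\beta:\,v\in K_\beta}\lambda_\beta\le1$ for all $v$, then
\begin{equation}\label{eq:holder}
\E\prod_\beta g_\beta^{\lambda_\beta}\le\prod_\beta(\E g_\beta)^{\lambda_\beta}.
\end{equation}
Its use as a constraint on networks with independent sources is due to Renou et al.~\cite{Renou}.

Given a Bayesian network $Q$, we take $\varepsilon_v$ to be independent random functions from the parent configurations of $v$ to $E_v$, such that $\varepsilon_v(y)$ has the law $q_v(\,\cdot\mid y)$ for each $y$.

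\begin{proposition}\label{pro:necessity}
The cross-entropy profile of every Markov pair satisfies~\eqref{eq:finner}.
\end{proposition}

\begin{proof}
Fix a district $\gamma$, a packing $\lambda$ and a configuration $x$ on $\Sigma_\gamma$.
Put $\xi_v=x_v$ for $v\in\Sigma_\gamma$, and recursively $\xi_u=\varepsilon_u(\xi_{\pa(u)})$ for $u\in U_\gamma$.
For $\beta\le\gamma$, let $\mathcal E_\beta$ be the event that $\varepsilon_v(\xi_{\pa(v)})=x_v$ for all $v\in O_\beta$.

All parents of vertices of $K_\beta$ lie in $U_\beta\cup\Sigma_\beta$, and $\Sigma_\beta\subseteq\Sigma_\gamma$.
So $\mathcal E_\beta$ is the disjoint union, over all values $x_{U_\beta}$, of the events
\[
\{\varepsilon_v(x_{\pa(v)})=x_v\text{ for all }v\in K_\beta\}.
\]
Thus $\mathcal E_\beta$ depends only on $(\varepsilon_v)_{v\in K_\beta}$ and has probability $Q[\beta]$.
Also, $\mathcal E_\gamma\subseteq\mathcal E_\beta$.
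Applying~\eqref{eq:holder} to the indicator functions of these events gives
\[
Q[\gamma]\le\prod_{\beta\le\gamma}Q[\beta]^{\lambda_\beta}.
\]
Now apply $-\E_P\log$ and use Lemma~\ref{lem:factor}.
\end{proof}

\subsection{Sufficiency of the Packing Inequalities}\label{sec:sufficiency}

We prove a statement about arbitrary functions on districts, which will also determine the span of the cones.
The use of dual weights resembles the tightness proof for the join size bound of Atserias, Grohe and Marx~\cite{AGM}.
Here, the constructions for all districts must in addition coexist in one network.

\begin{proposition}\label{pro:sufficiency}
Let $\varphi$ be a real function on the districts of $\G$, and set $f(A)=\sum_{\gamma\in\dis(A)}\varphi(\gamma)$.
Assume that $f$ is monotone, and that for each district $\gamma$ there is a vector $w^\gamma\in\R_{\ge0}^{K_\gamma}$ with
\begin{equation}\label{eq:weights}
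w^\gamma(K_\gamma)=\varphi(\gamma),\qquad w^\gamma(K_\beta)\ge\varphi(\beta)\quad\text{for all }\beta\le\gamma .
\end{equation}
Then $f\in\CE(\G)\cap\KL(\G)$.
\end{proposition}

\begin{proof}
Let $N$ be the number of districts.
Let $E_v$ consist of two symbols $0$ and $*$ and of all districts $\gamma$ with $v\in U_\gamma$.
The \emph{pattern} $x^\gamma$ of a district is the configuration on $K_\gamma\cup\partial\gamma$ with the value $\gamma$ on $U_\gamma$ and the value $0$ on $\Sigma_\gamma$.
For all $\gamma$ and $v\in K_\gamma$, set
\[
q_v\big(x^\gamma_v\mid x^\gamma_{\pa(v)}\big)\coloneqq\frac{\exp(-w^\gamma_v)}{2N}.
\]
This is well-defined because the restriction of $x^\gamma$ to $\fa(v)$ determines $\gamma$.
Indeed, either it contains the symbol $\gamma$, or it is identically zero and then $K_\gamma=O_\gamma=\{v\}$.
All other probabilities of values different from $*$ are set to zero.
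The value $*$ receives the remaining probability, which is at least $1/2$ for every parent configuration.
Let $Q$ be the resulting Bayesian network.

Let $Q(x)>0$.
For each $v$ with $x_v\ne *$, there is a unique district $\gamma(v)$ that contains $v$ and whose pattern agrees with $x$ on $\fa(v)$.
In particular, the set $\{v:x_v\neq *\}$ is ancestral.
Define the energy
\[
W(x)\coloneqq\sum_{v:\,x_v\ne *}w_v^{\gamma(v)},\qquad\text{so that}\qquad (2N)^{-n}e^{-W(x)}\le Q(x)\le e^{-W(x)} .
\]
We claim that for every $A\subseteq V$,
\begin{equation}\label{eq:minimum}
\min\{W(x): Q(x)>0,\ x_A=0\}=f(A).
\end{equation}

The patterns of the districts of $A$ cover $\an(A)$.
They overlap only in $A$, where they vanish.
Combine them and put $*$ outside $\an(A)$.
This configuration has positive probability and energy $\sum_{\gamma\in\dis(A)}w^\gamma(K_\gamma)=f(A)$.

Conversely, let $Q(x)>0$ and $x_A=0$, and let $Z=\{v:x_v=0\}\supseteq A$.
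No vertex of $\an(Z)$ has the value $*$, so the value of each vertex of $\an(Z)\setminus Z$ is a district.
If $u\to v$ gives an edge of the district graph of $Z$, then $u$ is such a vertex, and $\gamma(u)=x_u=\gamma(v)$.
Hence, for each $\beta\in\dis(Z)$, the map $v\mapsto\gamma(v)$ is constant on $K_\beta$, say equal to $\gamma$.
Then $K_\beta\subseteq K_\gamma$, and $x$ agrees with $x^\gamma$ on $K_\beta\cup\partial\beta$.
Since $x$ is nonzero on $U_\beta$ and zero on $O_\beta\cup\partial\beta$, we conclude that $\beta\le\gamma$.
The vertices of $K_\beta$ thus contribute $w^\gamma(K_\beta)\ge\varphi(\beta)$ to the energy.
All contributions from outside $\an(Z)$ are nonnegative, so
\[
W(x)\ge\sum_{\beta\in\dis(Z)}\varphi(\beta)=f(Z)\ge f(A).
\]
This proves~\eqref{eq:minimum}.

Let $P$ be the point mass at the zero configuration, which has positive probability under $Q$.
There are at most $(N+2)^n$ configurations, so $c(A)=d(A)=-\log Q(X_A=0)$ satisfies
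\[
f(A)-n\log(N+2)\le c(A)\le f(A)+n\log(2N).
\]
The error terms do not depend on $\varphi$.
Apply this to $\tau\varphi$, divide by $\tau$, and let $\tau\to\infty$.
\end{proof}

\begin{lemma}\label{lem:span}
For every real function $\psi$ on the districts, the profile $A\mapsto\sum_{\gamma\in\dis(A)}\psi(\gamma)$ lies in the span of $\CE(\G)$, and hence in $\Lin(\G)$.
\end{lemma}

\begin{proof}
Let $\varphi_0(\gamma)=|O_\gamma|+|K_\gamma|^2/(2n^2)$.
Its sum over $\dis(A)$ lies between $|A|$ and $|A|+1/2$, so it is strictly monotone in $A$.
The weights
\[
w^\gamma_v=\mathbf 1[v\in O_\gamma]+\frac{|K_\gamma|}{2n^2}
\]
are strictly positive and satisfy~\eqref{eq:weights} for $\varphi_0$.
For $\beta\ne\gamma$, the inequality is strict, because then $K_\beta\subsetneq K_\gamma$.
For small $\eta>0$, the function $\varphi_0+\eta\psi$ therefore also satisfies the assumptions of Proposition~\ref{pro:sufficiency}, after adding $\eta\psi(\gamma)$ to one coordinate of each $w^\gamma$.
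Subtracting the two resulting profiles gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
The conditions are necessary by~\eqref{eq:outer} and Proposition~\ref{pro:necessity}.
Conversely, let $f\in\Mon(\G)$ satisfy~\eqref{eq:finner}, and put $\varphi(\gamma)=f[\gamma]$.
Linear programming duality gives
\[
\min\big\{w(K_\gamma): w\ge0,\ w(K_\beta)\ge\varphi(\beta)\text{ for all }\beta\le\gamma\big\}
=\max_{\lambda\text{ packing of }\gamma}\ \sum_{\beta\le\gamma}\lambda_\beta\varphi(\beta)\le\varphi(\gamma).
\]
Since $\gamma\le\gamma$, a minimizer satisfies~\eqref{eq:weights}.
By Lemma~\ref{lem:districts} and Proposition~\ref{pro:sufficiency}, we get $f\in\CE(\G)\cap\KL(\G)$.
This proves the characterization and the inclusion $\CE(\G)\subseteq\KL(\G)$.
Lemmas~\ref{lem:districts} and~\ref{lem:span} show that $\CE(\G)$ spans $\Lin(\G)$.
By~\eqref{eq:outer}, so does $\KL(\G)$.
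\end{proof}

\begin{example}[The Packing Inequalities Are Not Redundant]
Take parentless vertices $1,2,3$, and vertices $4,5,6$ with the parent sets $\{2,3\}$, $\{1,3\}$ and $\{1,2\}$.
Let $f(A)$ be $|A\cap\{1,2,3\}|$, increased by one if $A$ contains a vertex of $\{4,5,6\}$ with no parent in $A$.
This profile is monotone.
It is a sum of a function of districts, because any two such vertices share an unobserved parent and so lie in the same district.
Thus $f\in\Mon(\G)$ by Lemma~\ref{lem:span}.
Now give weight $1/2$ to the districts of $\{4\}$, $\{5\}$ and $\{6\}$.
Then~\eqref{eq:finner} reads $f(4)+f(5)+f(6)\le2f(\{4,5,6\})$, which fails because all four values equal one.
\end{example}

\subsection{Two-Layer Graphs and Polytrees}\label{sec:twolayer}

\begin{proposition}\label{pro:twolayer}
Suppose that no cycle of the underlying undirected graph of $\G$ contains two consecutive arrows $u\to v\to v'$.
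Then $\KL(\G)=\CE(\G)$.
This applies to two-layer graphs and to polytrees, that is, DAGs whose underlying graph has no cycle.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:ce}, it suffices to prove~\eqref{eq:finner} for the Kullback-Leibler profile $d$ of a Markov pair.
Fix $\gamma\in\dis(A)$ and a packing $\lambda$.

We first show that no directed path of positive length leads from $O_\gamma$ to $K_\gamma$.
Otherwise, take a shortest one, from $v$ to $w$.
Its inner vertices lie outside $K_\gamma$.
The district graph contains a path from $w$ to $v$ inside $K_\gamma$.
Its last edge is an arrow $u\to v$, because $v\in A$.
The two paths form a cycle of the excluded kind.

A directed path in $\an(A)$ can leave $K_\gamma$ only from $O_\gamma$, and every vertex of $\partial\gamma$ has a child in $K_\gamma$.
So $\an(\partial\gamma)$ is disjoint from $K_\gamma$.
The union of these two sets is ancestral, and hence
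\[
Q(x_{K_\gamma}\mid x_{\partial\gamma})=\prod_{v\in K_\gamma}q_v(x_v\mid x_{\pa(v)}).
\]
Let $\beta\le\gamma$.
No vertex of $O_\gamma$ has a child in $K_\gamma$, so $\partial\beta\subseteq\partial\gamma$.
Given $x_{\partial\gamma}$, the variable $X_{O_\beta}$ is therefore generated from $(\varepsilon_v)_{v\in K_\beta}$ alone, and its law under $Q$ is $Q[\beta]$.
Likewise, its law under $P$ is $P[\beta]$.

Condition on a value $x_{\partial\gamma}$ of positive probability under $P$.
The likelihood ratio $L_\beta=P[\beta]/Q[\beta]$ then has expectation one under $Q$.
As in the duality between Brascamp-Lieb and entropy inequalities~\cite{CCE}, Jensen's inequality and~\eqref{eq:holder} give
\[
\E_P\log\frac{\prod_{\beta\le\gamma}L_\beta^{\lambda_\beta}}{L_\gamma}\le\log\E_Q\prod_{\beta\le\gamma}L_\beta^{\lambda_\beta}\le0 .
\]
Averaging over $x_{\partial\gamma}$ and using Lemma~\ref{lem:factor} yields~\eqref{eq:finner}.
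\end{proof}

\section{Networks That Differ in One Mechanism}\label{sec:one}

We now prove Theorem~\ref{thm:one}.
The passage from secret sharing to divergences is taken from~\cite{ILW}, and the sharing scheme is a variant of that of Ito, Saito and Nishizeki~\cite{ISN}.
The additional task is to deliver the shares along the arrows of $\G$.
We do this with a chain of one-time pads, a standard device in private message transmission; see for example~\cite{FY}.

\subsection{Transmitting One Bit}

\begin{lemma}\label{lem:pad}
Suppose that $A\not\preceq_sB$.
Then there are mechanisms on $\G$, of which only the one at $s$ depends on a bit $\theta$, such that $X_A$ determines $\theta$ and the law of $X_B$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
We have $s\in\an(A)$, and the moral graph of $\an(A)$ contains a path $u_0,\dots,u_k$ that avoids $B$, with $u_0\in\fa(s)$ and $u_k\in A$.
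Put $v_0=s$.
For $j\ge1$, choose $v_j\in\an(A)$ with $u_{j-1},u_j\in\fa(v_j)$.
Let each $u_j$ draw an independent uniform bit $\kappa_j$, and define modulo two
\[
b_0=\theta+\kappa_0,\qquad b_j=\kappa_{j-1}+\kappa_j\quad(1\le j\le k).
\]
Let $X_v$ consist of all $b_j$ with $v_j\in\an(v)$, together with $\kappa_j$ if $v=u_j$.

The vertex $v_j$ can compute $b_j$ from the bits drawn in its family, using $\theta$ only if $j=0$.
Its descendants copy $b_j$ from a parent.
So these variables are generated by mechanisms of the required kind.
The variable $X_A$ contains $\kappa_k$ and all $b_j$, whose sum is $\theta$.
The variable $X_B$ is a function of $(b_0,\dots,b_k)$, which is uniformly distributed for either value of $\theta$.
\end{proof}

\subsection{Completeness of Data Processing}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $(P,Q)$ differ only in $\{s\}$, and let $A\preceq_sB$.
If $s\notin\an(A)$, then $P_A=Q_A$ and $d(A)=0\le d(B)$.
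Otherwise, put $B'=B\cap\an(A)$.
The sets $\fa(s)\setminus B'$ and $A\setminus B'$ are disjoint, and $B'$ d-separates them.
We have $P=L\cdot Q$ for a function $L$ of $x_{\fa(s)}$, namely the ratio of the two mechanisms at $s$.
So on the support of $Q$,
\[
\frac{P_{A\cup B'}}{Q_{A\cup B'}}=\E_Q[L\mid X_{A\cup B'}]=\E_Q[L\mid X_{B'}]=\frac{P_{B'}}{Q_{B'}} .
\]
It follows that $d(A)\le d(A\cup B')=d(B')\le d(B)$.

Conversely, let $f$ respect $\preceq_s$.
Since $\emptyset\preceq_sB$ for all $B$, we have $f\ge0$.
So $f$ is a nonnegative combination of the indicator functions of its level families $\mathcal U=\{A:f(A)\ge a\}$, where $a$ runs through the positive values of $f$.
Independent products add profiles and preserve the property of differing only in $\{s\}$.
It therefore suffices to realize $\tau\mathbf 1_{\mathcal U}$ for one such family and any $\tau>0$.

For $A\in\mathcal U$ and $B\notin\mathcal U$, we have $f(A)>f(B)$ and thus $A\not\preceq_sB$.
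Given a bit $\theta$, the vertex $s$ draws shares as follows.
Independently for each $A\in\mathcal U$, it chooses bits $(\theta_{A,B})_{B\notin\mathcal U}$ uniformly subject to having sum $\theta$.
This is possible since $\emptyset\notin\mathcal U$.
For each $(A,B)$, the network then runs an independent copy of the mechanisms from Lemma~\ref{lem:pad} with the input $\theta_{A,B}$.
The value of a vertex is the tuple of its values in all copies.
This defines Bayesian networks $P^0$ and $P^1$, one for each $\theta$, whose mechanisms agree outside $s$.

If $A\in\mathcal U$, then $X_A$ determines all $\theta_{A,B}$ and hence $\theta$.
So $P^0_A$ and $P^1_A$ have disjoint supports.
If $B\notin\mathcal U$, then the law of $X_B$ given the shares does not depend on the shares $\theta_{A,B}$, $A\in\mathcal U$.
The remaining shares are independent and uniform for either $\theta$.
So $P^0_B=P^1_B$.

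Finally, set $P=P^0$ and $Q=e^{-\tau}P^0+(1-e^{-\tau})P^1$.
The mixture can be formed within the mechanism at $s$, so $(P,Q)$ is a Markov pair that differs only in $\{s\}$.
Its profile is $\tau\mathbf 1_{\mathcal U}$.
\end{proof}

\begin{example}[The Second Law]
Let $\G$ be the chain $1\to\dots\to n$ and $s=1$.
For nonempty sets, $A\preceq_sB$ means $\min B\le\min A$.
The realizable profiles are therefore the nonnegative, nonincreasing functions of $\min A$.
Their diagrams have arbitrary nonnegative values on the atoms $p_{[k]}$ and vanish on all others.
The vanishing is~\cite[Theorem 5.13]{LMQF}.
\end{example}

\section{Networks That Differ in Two Mechanisms}\label{sec:two}

In this section, $V$ is the vertex set of $\G_m$.
We first extract an entropy profile from an arbitrary Markov pair, with an error controlled by $\Delta$.
We then show that every entropy profile arises in this way from pairs that differ only in $\{s,t\}$.

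\subsection{From Divergences to Entropies}

\begin{proposition}\label{pro:extract}
For every Markov pair on $\G_m$, there are $h\in\AEnt_m$ and a modular profile $\mu$ on $[m]$ such that
\[
\big|k_d(S)-\big(h(S)-\mu(S)\big)\big|\le2\Delta(d)\qquad\text{for all }S\subseteq[m].
\]
\end{proposition}

\begin{proof}
Define $R(x)\coloneqq P(x_{\mathcal O})\,Q(x_{V\setminus\mathcal O}\mid x_{\mathcal O})$, and let $e=d_{R,Q}$.
Then $e$ agrees with $d$ on the subsets of $\mathcal O$, and $e(V)=d(\mathcal O)$.
The distribution $R$ need not be Markov.
Nevertheless, Lemma~\ref{lem:basic} shows that $e$ is monotone and that, whenever $C$ d-separates $A$ from $B$,
\begin{equation}\label{eq:onesided}
0\le e(A\mid C)\le e(A\mid B\cup C)\le e(V)-e(B\cup C).
\end{equation}
Write $\rho_S=\pa(y_S)$.
For each $S$, the difference $e(V)-e(\{y_S,z_S\})$ is one of the nonnegative summands of $\Delta(d)$.

The moral graph of $\an(z_S)$ is the union of the cliques $\fa(y_S)$ and $\fa(z_S)$, which meet only in $y_S$.
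So $y_S$ d-separates $\rho_S$ from $z_S$, and~\eqref{eq:onesided} gives
\[
0\le e(\rho_S\mid y_S)\le e(V)-e(\{y_S,z_S\})\le\Delta(d).
\]
Next, choose $S'\ne S$.
Neither $y_{S'}$ nor $z_{S'}$ is a descendant of $y_S$, so $\rho_S$ d-separates $y_S$ from $\{y_{S'},z_{S'}\}$.
By~\eqref{eq:onesided} and monotonicity,
\[
0\le e(y_S\mid\rho_S)\le e(V)-e(\{y_{S'},z_{S'}\})\le\Delta(d).
\]
Since $e(\rho_S)-e(y_S)=e(\rho_S\mid y_S)-e(y_S\mid\rho_S)$, we obtain
\begin{equation}\label{eq:close}
|e(\rho_S)-d(y_S)|\le\Delta(d).
\end{equation}

The variables at $s,r_1,\dots,r_m$ are independent under $Q$.
So $c_{R,Q}$ is modular on these vertices, and $e=c_{R,Q}-h_R$ gives
\[
e(\rho_\emptyset)-e(\rho_S)=\underbrace{h_R\big(\{r_i:i\in S\}\mid s\big)}_{\eqqcolon\,h(S)}-\underbrace{\sum_{i\in S}c_{R,Q}(r_i)}_{\eqqcolon\,\mu(S)} .
\]
The profile $h$ is an average of entropy profiles, one for each value of $X_s$, and so $h\in\AEnt_m$.
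Applying~\eqref{eq:close} to $\emptyset$ and $S$ finishes the proof.
\end{proof}

\subsection{From Entropies to Divergences}

In the next construction, the variables $X_{r_i}$ form a uniform point of a product set.
Under $Q$, the vertices $y_S$ almost always report its projections, and each $z_S$ reports whether it lies in a subset $\Lambda$.
The vertices $s$ and $t$ allow $P$ to imitate these reports conditioned on $\Lambda$ while remaining Markov.
We take $\Lambda$ to be a type class, as in the work of Chan and Yeung~\cite{CY}.

\begin{proposition}\label{pro:embed}
For every $h\in\AEnt_m$, there is $f\in\KL_{\{s,t\}}(\G_m)$ with
\[
\Delta(f)=0,\qquad f(V)=2\sum_{i=1}^mh(i),\qquad f(y_S)=\sum_{i\in S}h(i)-h(S)\quad\text{for all }S\subseteq[m].
\]
\end{proposition}

\begin{proof}
Monotone profiles with bounded $f(V)$ form a compact set.
By passing to limits, we may thus assume that $h$ is the entropy profile of a distribution $\nu$ with rational probabilities.
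Let $N$ be a multiple of their common denominator.
Let $\Lambda$ be the set of sequences of $N$ outcomes with empirical distribution $\nu$.
We view each such sequence as an $m$-tuple of sequences, one for each variable.

For $S\subseteq[m]$, let $\Lambda_S$ be the projection of $\Lambda$ to the coordinates in $S$.
Put $\Pi_S=\prod_{i\in S}\Lambda_{\{i\}}$ and $\Pi=\Pi_{[m]}$, so that $\Lambda\subseteq\Pi$.
The permutations of the $N$ positions act transitively on each $\Lambda_S$.
Hence the uniform distribution on $\Lambda$ projects to the uniform distribution on $\Lambda_S$.
The size of $\Lambda_S$ is a multinomial coefficient, and Stirling's formula gives
\begin{equation}\label{eq:types}
\log|\Lambda_S|=N\,h(S)+O(\log N).
\end{equation}

Let $X_s$ take values in $\Lambda\cup\{*\}$ and $X_t$ in $\{0,1\}$.
The following mechanisms are shared by all distributions that we consider:
\begin{itemize}
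\item $X_{r_i}$ is uniform on $\Lambda_{\{i\}}$.
\item $X_{y_S}\in\Pi_S$ equals $(X_{r_i})_{i\in S}$ if $X_s=*$, and otherwise equals the projection of $X_s$ to $S$.
\item $X_{z_S}=1$ if $X_t=1$, or if the point of $\Pi$ assembled from $X_{y_S}$ and $(X_{r_i})_{i\notin S}$ lies in $\Lambda$.
Otherwise, $X_{z_S}=0$.
\end{itemize}
Under $P$, let $X_s$ be uniform on $\Lambda$ and $X_t=1$.
Under an auxiliary distribution $Q^0$, let $X_s=*$ and $X_t=0$.
Under $Q$, each of $s$ and $t$ independently follows its law under $P$ with probability $\eta=1/(4|\Pi|)$, and its law under $Q^0$ otherwise.
Then $P$ is $Q$ conditioned on an event of probability $\eta^2$.
So $(P,Q)$ is a Markov pair that differs only in $\{s,t\}$, and
\begin{equation}\label{eq:total}
d(V)=2\log(4|\Pi|).
\end{equation}

Under $Q^0$, the variable $X_{\mathcal O}$ is a function of the uniform point $\xi=(X_{r_i})_{i\in[m]}$ of $\Pi$.
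Namely, $X_{y_S}=\xi_S$ and $X_{z_S}=\mathbf 1[\xi\in\Lambda]$.
Under $P$, it is the same function of a uniform point of $\Lambda$.
Thus $P_{\mathcal O}$ is $Q^0_{\mathcal O}$ conditioned on the event $X_{z_S}=1$, for any choice of $S$.
It follows that
\begin{equation}\label{eq:ideal}
D\big(P_{y_S}\,\|\,Q^0_{y_S}\big)=\log\frac{|\Pi_S|}{|\Lambda_S|},\qquad
D\big(P_B\,\|\,Q^0_B\big)=\log\frac{|\Pi|}{|\Lambda|}\quad\text{if }z_S\in B\subseteq\mathcal O .
\end{equation}

Let $B\subseteq\mathcal O$ and $P(x_B)>0$.
Then $Q^0(x_B)\ge1/|\Pi|$, while $|Q(x_B)-Q^0(x_B)|\le2\eta=1/(2|\Pi|)$.
So $Q(x_B)/Q^0(x_B)$ lies in $[1/2,3/2]$, and $d(B)$ differs from $D(P_B\|Q^0_B)$ by at most $\log2$.

By~\eqref{eq:types} and~\eqref{eq:total}, the profiles $d/N$ are bounded.
Let $f$ be the limit of a subsequence as $N\to\infty$.
Equations~\eqref{eq:types}, \eqref{eq:total} and~\eqref{eq:ideal} give the stated values of $f(V)$ and $f(y_S)$.
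They also give $f(\{y_S,z_S\})=f(\mathcal O)$ for all $S$, that is, $\Delta(f)=0$.
\end{proof}

\subsection{Transferring Inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take tight parts in Proposition~\ref{pro:extract}.
This removes $\mu$ and multiplies the error by at most $2m+1$.
By part 1 of Theorem~\ref{thm:known}, the Kullback-Leibler profile $f$ of every Markov pair therefore satisfies
\begin{equation}\label{eq:distance}
\dist\big(Tf,\Gamma^{\ti}_m\big)\le(4m+2)\,\Delta(f).
\end{equation}
The left side is continuous and sublinear in $f$, and the right side is linear.
So~\eqref{eq:distance} holds on all of $\mathcal K$.
As $\Gamma^{\ti}_m$ is closed, $T$ maps the face $\Delta=0$ into it.
Conversely, let $h\in\Gamma^{\ti}_m$ and take $f$ from Proposition~\ref{pro:embed}.
Then $f$ lies in the face and $k_f-h$ is modular, so $Tf=h$.
This proves part 1.

If $\ell$ is nonnegative on $\Gamma^{\ti}_m$, then $\ell(Tf)\ge-\big(\sum_S|a_S|\big)\dist(Tf,\Gamma^{\ti}_m)$, and~\eqref{eq:distance} gives~\eqref{eq:transfer}.
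Conversely, restrict~\eqref{eq:transfer} to the face $\Delta=0$.
By part 1, $\ell$ is then nonnegative on $\Gamma^{\ti}_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undecidable}]
Hyperplane sections, linear images and sums of semialgebraic sets are semialgebraic, by the Tarski-Seidenberg theorem.
If one of the two cones of $\G_4$ were semialgebraic, then so would be $\Gamma^{\ti}_4$ by Theorem~\ref{thm:two}, and hence $\AEnt_4$ by part 1 of Theorem~\ref{thm:known}.
This contradicts part 2 of that theorem.

Now take $m$ from part 3 of Theorem~\ref{thm:known}.
By part 1, an integer form $\ell(h)=\sum_Sa_Sh(S)$ is nonnegative on $\AEnt_m$ if and only if it is nonnegative on $\Gamma^{\ti}_m$ and $\sum_{S\ni i}a_S\ge0$ for all $i$.
The second condition can be checked directly.
By Theorem~\ref{thm:two}, the first is equivalent to the validity of~\eqref{eq:transfer} for either class of Markov pairs.
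That inequality has integer coefficients computable from $\ell$.
An algorithm for either class would thus contradict part 3 of Theorem~\ref{thm:known}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Major Findings: Completeness and Its Limits}

For Markov random fields, the vanishing theorem of~\cite{LMQF} and monotonicity prove every valid linear inequality for divergences and cross-entropies of marginals (Corollary~\ref{cor:complete}).
This extends the classical case of the theorem of~\cite{ILW} from complete graphs to all graphs.

For Bayesian networks, districts take the place of connected vertex sets.
The decomposition over districts does not require a model that is stable under conditioning, so the obstruction noted in~\cite{LMQF} does not arise for real-valued diagrams.
All linear identities follow from d-separation, and Theorem~\ref{thm:ce} lists all linear inequalities for cross-entropy.
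For Kullback-Leibler divergence, the inequalities depend on the graph and on the mechanisms that may differ.
The table summarizes the results.

\begin{center}
\begin{tabular}{lll}
\hline
Graph & Profiles & Closed cone\\
\hline
any undirected graph & divergence or cross-entropy & $\Mon(\G)$\\
any DAG & cross-entropy & $\Mon(\G)$ with~\eqref{eq:finner}\\
two-layer DAG or polytree & divergence & $\Mon(\G)$ with~\eqref{eq:finner}\\
any DAG & divergence, only $s$ differs & monotone for $\preceq_s$\\
three-layer DAG $\G_m$ & divergence, only $s,t$ differ & a face maps onto $\Gamma^{\ti}_m$\\
\hline
\end{tabular}
\end{center}

\subsection{Conceivable Extensions of the Theory and Open Questions}

\subsubsection*{Graphs with a Polyhedral Kullback-Leibler Cone}

The condition in Proposition~\ref{pro:twolayer} is sufficient for $\KL(\G)$ to be polyhedral.
It is not necessary, since complete DAGs also have this property by~\cite{ILW}.
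We do not know a characterization of these graphs, or the smallest DAG with a nonpolyhedral cone.
We have not tried to minimize the size of $\G_4$.

\subsubsection*{Exact Realizability on the Boundary}

Theorem~\ref{thm:mrf} leaves open which boundary points of $\Mon(\G)$ are attained.
Example~\ref{ex:notclosed} shows that further conditions appear already for a path on three vertices.

\subsubsection*{Restricted Value Spaces}

The value spaces in Propositions~\ref{pro:polymer} and~\ref{pro:sufficiency} depend only on the graph, but their size can be exponential in $n$.
Binary models such as Ising models may satisfy further inequalities.
These would be relevant to the cluster cross-entropies of Cocco and Monasson~\cite{CM}, which are related to diagrams in~\cite{LMQF}.

\subsection*{Conclusion}

Over unrestricted finite value spaces, finitely many explicit inequalities generate all linear laws for divergences of Markov random fields, for cross-entropies of Bayesian networks, and for divergences caused by one given mechanism.
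Once two mechanisms of a Bayesian network may differ, finding all linear laws for divergences is in general at least as hard as finding all linear inequalities for Shannon entropy.

\begin{thebibliography}{99}

\bibitem{AGM} A.~Atserias, M.~Grohe and D.~Marx.
Size bounds and query plans for relational joins.
\emph{SIAM Journal on Computing} 42 (2013), 1737--1767.

\bibitem{CCE} E.~A. Carlen and D.~Cordero-Erausquin.
Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities.
\emph{Geometric and Functional Analysis} 19 (2009), 373--405.

\bibitem{Chan} T.~H. Chan.
Balanced information inequalities.
\emph{IEEE Transactions on Information Theory} 49 (2003), 3261--3267.

\bibitem{CY} T.~H. Chan and R.~W. Yeung.
On a relation between information inequalities and group theory.
\emph{IEEE Transactions on Information Theory} 48 (2002), 1992--1995.

\bibitem{Chen} R.~Chen.
Undecidability of bag query containment and unconditional linear information inequalities.
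Preprint, arXiv:2612.24918, 2026.

\bibitem{CM} S.~Cocco and R.~Monasson.
Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests.
\emph{Journal of Statistical Physics} 147 (2012), 252--314.

\bibitem{Csirmaz} L.~Csirmaz.
From Ruzsa--Szemer\'edi graphs to non-semialgebraicity of the entropy region.
Preprint, arXiv:2612.21228, 2026.

\bibitem{Finner} H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Annals of Probability} 20 (1992), 1893--1901.

\bibitem{FY} M.~Franklin and M.~Yung.
Secure hypergraphs: privacy from partial broadcast.
In \emph{Proceedings of the 27th ACM Symposium on Theory of Computing}, 1995.

\bibitem{GK} C.~Gruber and H.~Kunz.
General properties of polymer systems.
\emph{Communications in Mathematical Physics} 22 (1971), 133--161.

\bibitem{Hu} K.~T. Hu.
On the amount of information.
\emph{Theory of Probability and Its Applications} 7 (1962), 439--447.

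\bibitem{ILW} B.~Ibinson, N.~Linden and A.~Winter.
All inequalities for the relative entropy.
\emph{Communications in Mathematical Physics} 269 (2007), 223--238. arXiv:quant-ph/0511260.

\bibitem{ISN} M.~Ito, A.~Saito and T.~Nishizeki.
Secret sharing scheme realizing general access structure.
In \emph{Proceedings of IEEE Globecom}, 1987, 99--102.

\bibitem{KR} T.~Kaced and A.~Romashchenko.
Conditional information inequalities for entropic and almost entropic points.
\emph{IEEE Transactions on Information Theory} 59 (2013), 7149--7167.

\bibitem{KY} T.~Kawabata and R.~W. Yeung.
The structure of the I-measure of a Markov chain.
\emph{IEEE Transactions on Information Theory} 38 (1992), 1146--1149.

\bibitem{KeChen} H.~Ke and Q.~Chen.
Shannon-tightness of Markov random fields.
Preprint, arXiv:2612.28073, 2026.

\bibitem{LBQF} L.~Lang, P.~Baudot, R.~Quax and P.~Forr\'e.
Information decomposition diagrams applied beyond Shannon entropy: a generalization of Hu's theorem.
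\emph{Compositionality} 7, article 1 (2025).

\bibitem{LMQF} L.~Lang, C.~de Mulatier, R.~Quax and P.~Forr\'e.
Abstract Markov random fields.
\emph{Compositionality} 8, article 1. arXiv:2407.02134.

\bibitem{Lauritzen} S.~L. Lauritzen.
\emph{Graphical Models}.
Oxford University Press, 1996.

\bibitem{Matus} F.~Mat\'u\v{s}.
Infinitely many information inequalities.
In \emph{Proceedings of the IEEE International Symposium on Information Theory}, 2007, 41--44.

\bibitem{MC} F.~Mat\'u\v{s} and L.~Csirmaz.
Entropy region and convolution.
\emph{IEEE Transactions on Information Theory} 62 (2016), 6007--6018.

\bibitem{Renou} M.-O. Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin and N.~Brunner.
Limits on correlations in networks for quantum and no-signaling resources.
\emph{Physical Review Letters} 123 (2019), 070403.

\bibitem{Rockafellar} R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

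\bibitem{TP} J.~Tian and J.~Pearl.
On the testable implications of causal models with hidden variables.
In \emph{Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence}, 2002. arXiv:1301.0608.

\bibitem{Yeung91} R.~W. Yeung.
A new outlook on Shannon's information measures.
\emph{IEEE Transactions on Information Theory} 37 (1991), 466--474.

\bibitem{YLY} R.~W. Yeung, T.~T. Lee and Z.~Ye.
Information-theoretic characterizations of conditional mutual independence and Markov random fields.
\emph{IEEE Transactions on Information Theory} 48 (2002), 1996--2011.

\bibitem{ZY} Z.~Zhang and R.~W. Yeung.
A non-Shannon-type conditional inequality of information quantities.
\emph{IEEE Transactions on Information Theory} 43 (1997), 1982--1986.

\end{thebibliography}

\end{document}
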